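# Mallows-Type Model Averaging for the Varying-Coefficient Partially Linear Model under Heavy-Tailed and Dependent Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhu, Wan, Zhang, and Zou (2019) proved that a Mallows-type average of $M$ varying-coefficient partially linear models is asymptotically optimal when the errors are independent with at least four moments and all candidates are misspecified. We analyze the same feasible estimator in two much larger error classes. In the first, the errors are independent with finite variances. In the second, they are covariate-dependent multiples of an arbitrary random vector that is independent of an i.i.d. design, so that no moment or mixing condition is imposed. We prove an oracle inequality with leading constant one for both classes. For regular designs with boundedly many varying and $O(\sqrt n)$ constant coefficients, the remainder is of order $M$ times the noise level, plus terms for the sample mean of the errors and for the inaccuracy of the residuals. Asymptotic optimality follows when the remainder is small relative to the realized oracle risk. Under further conditions on the design, the noise, and the pilot fit, $Mh\to0$ suffices, where $h$ is the bandwidth, and correct candidates are allowed. Examples show that $Mh\to0$ cannot be relaxed, and that the criterion based on the true covariance matrix can fail where the feasible one succeeds.

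**KEYWORDS** Asymptotic optimality; Dependent errors; Heteroscedasticity; Infinite variance; Model averaging; Oracle inequality

## 1. Introduction

In the varying-coefficient partially linear model (VCPLM) of Li et al. (2002), some regression coefficients are constant and the others are smooth functions of an effect modifier. It is usually fitted by profile least squares (Fan and Huang 2005). The analyst must decide which covariates to use and which coefficients should vary, and model averaging avoids committing to one answer. Building on Hansen (2007), Wan, Zhang, and Zou (2010), and Liu and Okui (2013), Zhu et al. (2019, henceforth ZWZZ) chose the weights by a heteroscedasticity-robust Mallows criterion. They showed that the resulting loss is asymptotically equivalent to the smallest loss of any average. Their proof needs independent errors with $4G$ moments for some $G\ge1$, together with growth conditions on the oracle risk $\xi_n$ that exclude correct candidates.

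Later work has sharpened the dependence on the number $M$ of candidates. For least squares candidates and four moments, Zhang (2021) required only $M^2=o(\xi_n)$, and Peng (2025) gave finite-sample counterparts. The sharpest general result we know of is due to Peng (2026), who improved on Bellec (2018). For affine candidates and i.i.d. sub-Gaussian errors with known variance $\sigma^2$, he showed that the excess loss is of order $\sigma^2M$, and of order $\{n\log(eM/\sqrt n)\}^{1/2}$ for bounded signals when $M>\sqrt n$. These rates are minimax. Zhang, Wan, and Zou (2013) treated jackknife averaging with dependent errors under conditions on their distribution and covariance. The recent extension of ZWZZ by Zhuang, Lv, and Li (2026) retains independence and $4G$ moments.

This article shows that the feasible estimator of ZWZZ needs much less. We allow either independent errors with finite variances, or errors $\sigma(x_i,z_i,t_i)u_i$, where the design is i.i.d. and the vector $u$ is independent of it but otherwise arbitrary. Our results are as follows.

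1. Theorem 1 is a finite-sample oracle inequality for both classes. Under conditions on the design, the largest model, and the sample mean of $u$, it gives an excess loss of order $M$ times the noise level (Corollary 1). This is the Gaussian rate, obtained without moments, independence, or known variances.
2. Theorem 2 gives asymptotic optimality for regular designs whenever the remainder is negligible. For independent errors with bounded variances and a signal of bounded mean square, it suffices that $M$ and the degrees of freedom are $o_p(\xi_n)$. An alternative condition admits exponentially many candidates (Corollary 2).
3. Theorem 3 needs no condition on the oracle risk and allows correct candidates. Its main requirements are a fixed pool of nonvanishing varying covariates, $o(h^{-2})$ constant coefficients, nondegenerate noise with a moderate sample mean, and $Mh\to0$. It also needs either an accurate largest model or one refit of the weights.
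4. Theorem 4 shows that $Mh\to0$ is sharp, and that Theorem 3 becomes false if the estimated covariance matrix is replaced by the true one.

Several earlier ideas enter the proofs. Squared residuals cancel the diagonal of the quadratic form in the errors, as in Andrews (1991) and Liu and Okui (2013). Zhang et al. (2024) showed that random regressors protect least squares inference against unknown error correlation. We use strong convexity as in Bellec (2018) and Peng (2026), and the standard decoupling by random subsets (Vershynin 2018, sec. 6.1). The main new step is Lemma A.2. It controls the criterion by the realized loss, uniformly over the weights, without requiring the loss to concentrate around its expectation.

Section 2 describes the candidates and Section 3 the weights. Section 4 gives the main results, Section 5 gives two counterexamples, and Section 6 concludes. All proofs are in the Appendix.

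## 2. Model Set-Up and Candidate Estimators

We observe
$$y_i=\mu_i+\epsilon_i,\qquad \mu_i=x_i^\top\beta+z_i^\top\alpha(t_i),\qquad i=1,\dots,n,\quad n\ge2,$$
or $Y=\mu+\epsilon$. The design $\mathcal D$ has rows $(x_i,z_i,t_i)$. The theorems use only that $\mu_i$ is a function of the $i$th row. Distributions and candidates may change with $n$.

Candidate $m$ assigns constant coefficients to $k_m\ge0$ covariates $x_{(m)i}$, which form the rows of $X_m$. It assigns varying coefficients to $r_m\ge1$ covariates $z_{(m)i}$. A covariate may play different roles in different candidates.

Given a kernel $K$ and a nonrandom bandwidth $h_m$, put $\tau_j=(t_j-t)/h_m$ and $\bar z_j=(z_{(m)j}^\top,\tau_jz_{(m)j}^\top)^\top$. For $f\in\mathbb R^n$, let
$$\Gamma_m(t)=\frac1{nh_m}\sum_jK(\tau_j)\bar z_j\bar z_j^\top,\qquad g_{m,f}(t)=(I_{r_m},0)\,\Gamma_m(t)^{-1}\frac1{nh_m}\sum_jK(\tau_j)\bar z_jf_j .$$
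The local linear smoother $A_m$ is defined by $(A_mf)_i=z_{(m)i}^\top g_{m,f}(t_i)$, with Moore–Penrose inverses where needed. Let $\hat P_m$ be the orthogonal projection onto the columns of $\tilde X_m=(I-A_m)X_m$. The profile least squares fit is
$$\hat\mu_m=P_mY,\qquad P_m=A_m+\hat P_m(I-A_m). \tag{1}$$
Its bias vector is $b_m=(P_m-I)\mu$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the unit vectors of $\mathbb R^n$. The positive constants $c$ and $C$ may change between appearances. A statement $a_n=o_p(a_n')$ includes $\Pr(a_n'>0)\to1$.

## 3. Model Averaging and Choice of Weights

Let $\mathcal H_n$ be the unit simplex of $\mathbb R^M$, with vertices $w_m^0$. For $w\in\mathbb R^M$, put $P(w)=\sum_mw_mP_m$ and $b(w)=\sum_mw_mb_m$. For $w\in\mathcal H_n$, define
$$\hat\mu(w)=P(w)Y,\qquad L_n(w)=\|\hat\mu(w)-\mu\|^2,\qquad \ell_n=\min_{w\in\mathcal H_n}L_n(w).$$
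Data-driven weights $w$ are *asymptotically optimal* if $L_n(w)/\ell_n\to1$ in probability.

Given a pilot fit $\check\mu$, the feasible criterion is
$$\hat C_n(w)=\|Y-\hat\mu(w)\|^2+2\operatorname{tr}\{P(w)\hat\Omega\},\qquad \hat\Omega=\operatorname{diag}\{(y_i-\check\mu_i)^2\}. \tag{2}$$
The VCPLMA weights $\tilde w$ of ZWZZ minimize (2) over $\mathcal H_n$ with $\check\mu=\hat\mu_{M^*}$, where $M^*$ maximizes $k_m+r_m$. The largest candidate need not fit well. We therefore also consider the *refitted* weights $\tilde w_2$, which minimize (2) with $\check\mu=\hat\mu(\tilde w)$.

ZWZZ state their conditions in terms of $\xi_n=\min_{w\in\mathcal H_n}E\{L_n(w)\mid\mathcal D\}$, which may be infinite here. We use instead the realized risk
$$\bar R_n(w)=\|b(w)\|^2+\sum_j\epsilon_j^2\|P(w)e_j\|^2,\qquad \bar\xi_n=\min_{w\in\mathcal H_n}\bar R_n(w).$$

## 4. Asymptotic Optimality under General Errors

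*Condition (D.1).* One of the following holds.

(a) Given $\mathcal D$, the errors are independent with mean zero and finite variances $\sigma_i^2$. In this case put $s=\max_i\sigma_i$ and $q=0$.

(b) The rows of $\mathcal D$ are i.i.d., and $\epsilon_i=\sigma_iu_i$, where $\sigma_i=\sigma(x_i,z_i,t_i)\ge0$ and $u$ is any random vector independent of $\mathcal D$. In this case put $\bar\sigma=\max_i\sigma_i$ and
$$s^2=\frac{\bar\sigma^2}{n}\sum_iu_i^2,\qquad q^2=\frac{\bar\sigma^2}{n}\Big(\sum_iu_i\Big)^2 .$$

The candidates enter our bound through
$$\lambda=\max\{1,\max_m\|P_m\|\},\qquad d=n\max_{m,i,j}\max\{|(P_m)_{ij}|,\|P_me_j\|^2\},$$
$$\gamma=\sup_\Pi\sum_j\max_m\|\Pi P_me_j\|^2,\qquad B=\max_m\|b_m\|_\infty,$$
where $\Pi$ ranges over orthogonal projections of rank at most $2M$. Clearly $\gamma\le d$. Let $\psi=\min(\psi_1,\psi_2)$, where
$$\psi_1=s^2(\lambda^2M+\gamma)+\lambda^2q^2,\qquad \psi_2=(s+q)B\sqrt{n\log(2M)}+(s+q)^2d\log(2nM).$$

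**Theorem 1.** Let Condition (D.1) hold. There is a universal constant $C$ such that, for every $\kappa\in(0,1)$, the following two statements hold with probability at least $1-\kappa$. First,
$$\sup_{w\in\mathcal H_n}\{L_n(w)^{1/2}-\bar R_n(w)^{1/2}\}^2\le C\psi/\kappa. \tag{3}$$
Second, for every pilot $\check\mu\in\mathbb R^n$ and every minimizer $\check w$ of (2) over $\mathcal H_n$,
$$L_n(\check w)\le\ell_n+C\psi/\kappa+8\chi,\qquad \chi=\frac dn\big(\|\check\mu-\mu\|^2+2\|\epsilon\|\,\|\check\mu-\mu\|\big). \tag{4}$$

Since (4) holds for all pilots at once, the pilot may depend on the data in any way. The next conditions make the remainder explicit. Let $\tilde k=\max_mk_m$, $\tilde r=\max_mr_m$, $h=\min_mh_m$, and $d_n=\tilde k+\tilde r/h$.

*Condition (D.2).* The rows of $\mathcal D$ are i.i.d., and $t_i$ has a density on $[0,1]$ with values in $[c,C]$. For each $m$, almost surely, $\|x_{(m)i}\|^2\le C\tilde k$, $\|z_{(m)i}\|^2\le C\tilde r$, and the eigenvalues of $E(\omega_{(m)i}\omega_{(m)i}^\top\mid t_i)$ lie in $[c,C]$, where $\omega_{(m)i}=(x_{(m)i}^\top,z_{(m)i}^\top)^\top$.

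*Condition (D.3).* The kernel is nonnegative and Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and has $K(0)>0$. Moreover, $\max_mh_m\le Ch\to0$ and $(\tilde k+\tilde r)\tilde r^{1/2}\log(nM)=o(nh)$.

*Condition (D.4).* $E\exp\{(a^\top x_{(m)i})^2/C\}\le2$ for all $m$ and all unit vectors $a$.

*Remark 1.* These conditions replace Conditions (C.3)–(C.6) of ZWZZ and are not implied by them. In particular, we derive a leverage bound from assumptions on the covariates, whereas ZWZZ assume one. The Epanechnikov kernel is allowed.

**Proposition 1.** Under Conditions (D.2) and (D.3), with probability tending to one,
$$\lambda\le C,\qquad \gamma\le d\le Cd_n,\qquad B\le C(\tilde k+\tilde r)^{1/2}\|\mu\|_\infty .$$
If Condition (D.4) also holds, then $\gamma\le CM(\tilde r+\tilde k/\sqrt n)$ with probability tending to one.

**Corollary 1.** Let Conditions (D.1)–(D.4) hold. Suppose that $\tilde r=O(1)$, $d_n=O(n^{1/3})$, $q=O_p(s)$, and $\|b_{M^*}\|^2=O_p(s^2d_n)$. Then
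$$L_n(\tilde w)-\ell_n=O_p(s^2M).$$

This is the order that Peng (2026) obtained for sub-Gaussian errors with known variance. We now turn to the loss ratio.

**Theorem 2.** Let Conditions (D.1)–(D.3) hold, and suppose that $\psi=o_p(\bar\xi_n)$.

(i) Put $\eta^2=\|\hat\mu_{M^*}-\mu\|^2/n$. If $d_n\eta(s+\eta)=o_p(\bar\xi_n)$, then $\tilde w$ is asymptotically optimal.

(ii) If $\|\mu\|^2=O_p(ns^2)$ and $s^2d_n^{3/2}n^{-1/2}=o_p(\bar\xi_n)$, then $\tilde w_2$ is asymptotically optimal.

**Corollary 2.** Let Conditions (D.1)(a), (D.2), and (D.3) hold, with $s=O_p(1)$ and $\|\mu\|^2=O_p(n)$. Then $\tilde w$ is asymptotically optimal if
$$M+d_n=o_p(\xi_n)\qquad\text{or}\qquad B\sqrt{n\log(2M)}+d_n\log(2nM)=o_p(\xi_n).$$

*Remark 2.* Corollary 2 has the conclusion of ZWZZ's Theorem 2, with two moments in place of $4G$ and without their Condition (C.8). For $G\le2$, their Conditions (C.2) and (C.9) imply the first alternative. For $G\ge3$ we claim no such implication. The second alternative permits $\log(nM)=o(nh)$ when $\xi_n$ is of order $n$ and $\tilde k$, $\tilde r$, and $\|\mu\|_\infty$ are bounded.

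Two more conditions let us dispense with assumptions on the oracle risk.

*Condition (D.5).* The varying covariates of all candidates are components of one bounded vector $z_{(0)i}$, whose dimension and law do not depend on $n$. No component has an atom at zero, and $E(z_{(0)i}z_{(0)i}^\top\mid t_i)\succeq cI$. Under (D.1)(a), $E(|\epsilon_i|\mid\mathcal D)\ge c$ and $\sigma_i\le C$. Under (D.1)(b), $c\le\sigma(\cdot)\le C$ and $\Pr(u\ne0)\to1$.

*Condition (D.6).* $h\ge cn^{-1/4}$, $\tilde kh^2\to0$, and $hq^2/s^2\to0$ in probability.

*Remark 3.* The last requirement is void under (D.1)(a). Under (D.1)(b), it asks that $(\sum_iu_i)^2/\sum_iu_i^2=o_p(1/h)$. A centering condition is natural, because the data cannot distinguish $(\mu_i,u_i)$ from $(\mu_i+a\sigma_i,u_i-a)$. The requirement holds in each of the following cases.

- Given $|u_1|,\dots,|u_n|$, the signs are independent and fair, so that the ratio has conditional mean one. This covers Cauchy errors and GARCH errors with symmetric innovations, whatever their tails.
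- The sequence is stationary and ergodic with mean zero and finite positive variance, and $\operatorname{var}(\sum_iu_i)=o(n/h)$. This admits some long-memory processes.
- The vector $u$ is any nonzero deterministic vector with sum zero.

**Theorem 3.** Let Conditions (D.1)–(D.6) hold, and suppose that $Mh\to0$.

(i) If $\|b_{M^*}\|^2=O_p(s^2d_n)$, then $\tilde w$ is asymptotically optimal.

(ii) If $\|\mu\|^2=O_p(ns^2)$, then $\tilde w_2$ is asymptotically optimal.

*Remark 4.* Part (ii) holds whether or not any candidate is correct. The hypothesis of (i) holds if the largest candidate is correct, its coefficient functions have bounded second derivatives, $h=O(n^{-1/5})$, and $1/s=O_p(1)$; see Section A.5.

## 5. Two Counterexamples

Let $h_m=h=n^{-1/5}$, let $K$ be the Epanechnikov kernel, and let $t_i$ be uniform on $[0,1]$. In every candidate the only varying coefficient is the intercept. The linear covariates are chosen from $k$ independent fair signs, independent of $t_i$. The errors are independent of the design.

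**Theorem 4.**

(i) Fix $a>0$ and let $k=\lceil a/h\rceil$, $\mu_i=k^{-1/2}\sum_{l\le k}x_{il}$, and $\epsilon\sim N(0,I)$. The candidates are the full model and the $k$ models that omit one linear covariate, so $Mh\to a$. Then there is $c_a>0$ such that
$$\Pr\big[\min\{L_n(\tilde w),L_n(\tilde w_2)\}\ge(1+c_a)\ell_n\big]\to1 .$$

(ii) Let $k=\lceil n^{1/4}\rceil$ and $\mu=0$. The two candidates use none and all of the linear covariates. There are i.i.d. errors with mean zero and variance one, whose law depends on $n$, for which $\tilde w$ is asymptotically optimal but
$$\liminf_n\Pr\{L_n(\hat w)\ge\ell_n\log n\}>0 .$$
Here $\hat w$ minimizes (2) with the true covariance matrix $I$ in place of $\hat\Omega$.

In (i), every hypothesis of Theorem 3 holds except $Mh\to0$, and $a$ may be arbitrarily small. In (ii), a single outlier raises the realized noise level. The residuals register this increase, while the true covariance matrix does not.

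## 6. Concluding Remarks

Under the conditions above, the feasible Mallows-type criterion remains asymptotically optimal for errors that have no moments or are strongly dependent. The guarantee is relative to the best average, which can itself be inaccurate when the tails are very heavy. For sub-Gaussian errors, the bounds of Peng (2026) have exponential tails, need no leverage conditions, and have a smaller logarithm for large $M$. Condition (D.1)(b) excludes lagged responses as covariates, and that case remains open.

## Appendix: Proofs

### A.1 Preliminary Results

The event in Theorem 1 is unchanged by relabeling the observations. Under (D.1)(b), replace $u$ by a uniformly permuted copy. After relabeling, this amounts to permuting the i.i.d. rows of $\mathcal D$, which leaves the law of $(\mathcal D,u)$ unchanged. In Sections A.1 and A.2 we may therefore assume that $u$ is exchangeable.

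Let $\mathcal F$ be generated by $\mathcal D$ and, under (b), the order statistics of $u$. Then $\psi_1$ and $\psi_2$ are $\mathcal F$-measurable.

Let $S$ be a uniformly random subset of $\{1,\dots,n\}$, independent of the data, and let $E_S$ average over $S$ alone. Put $\epsilon_i'=\epsilon_i1\{i\in S\}$ and $\epsilon''=\epsilon-\epsilon'$. Let $\mathcal G$ be generated by $\mathcal F$, $S$, and the $\epsilon_i$ (under (b), the $u_i$) with $i\notin S$.

Write $H^\circ$ for the matrix $H$ with its diagonal set to zero. For $H$ not depending on $S$, direct expansion gives
$$\epsilon=2E_S\epsilon',\qquad \epsilon^\top H^\circ\epsilon=4E_S\,\epsilon'^\top H\epsilon'',\qquad 4E_S\|H\epsilon''\|^2=\|H\epsilon\|^2+\sum_j\epsilon_j^2\|He_j\|^2. \tag{A.1}$$

**Lemma A.1.** Put $\zeta=\epsilon'-E(\epsilon'\mid\mathcal G)$. There are $\mathcal G$-measurable $s_S,q_S\ge0$ with
$$E(s_S^2\mid\mathcal F)\le2s^2,\quad E(q_S^2\mid\mathcal F)\le s^2+q^2,\quad \|\epsilon'-\zeta\|\le q_S,\quad E(\zeta_i^2\mid\mathcal G)\le s_S^2 .$$
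Moreover, for any $\mathcal G$-measurable symmetric matrix $H$ and vectors $f_1,\dots,f_p$,
$$E\{(\zeta^\top H^\circ\zeta)^2\mid\mathcal G\}\le9s_S^4\|H\|_F^2, \tag{A.2}$$
$$E\{\max_l(f_l^\top\epsilon')^2\mid\mathcal G\}\le Cn\log(2p)(s_S^2+q_S^2)\max_l\|f_l\|_\infty^2. \tag{A.3}$$

*Proof.* Under (a), take $s_S=s$ and $q_S=0$. Independence gives (A.2). For (A.3), symmetrize with independent signs and condition on $\epsilon'$. Each sum is then sub-Gaussian with variance proxy $\|f_l\|_\infty^2\|\epsilon'\|^2$. Apply the sub-Gaussian maximal inequality and $E(\|\epsilon'\|^2\mid\mathcal G)\le ns^2$.

Under (b), let $N=|S|$ and let $\bar u_S$ be the mean of $u$ over $S$. Put $\tilde u_i=u_i-\bar u_S$, $U=\sum_{i\in S}\tilde u_i^2$, and $U_4=\sum_{i\in S}\tilde u_i^4\le U^2$. Take
$$s_S^2=\bar\sigma^2U/(N-1),\qquad q_S^2=\bar\sigma^2N\bar u_S^2,$$
with $s_S=0$ if $N\le1$ and $q_S=0$ if $N=0$.

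Given $\mathcal F$ and $S$, the values $(u_i)_{i\in S}$ are a simple random sample. With $V=\sum_i(u_i-\bar u)^2/(n-1)$, the sample variance has mean $V$, and $N\bar u_S^2$ has mean $N\bar u^2+(1-N/n)V$ for $N\ge1$. This proves the first two bounds.

Given $\mathcal G$, these values are arranged uniformly on $S$. Hence $\zeta_i=\sigma_i\tilde u_i$ for $i\in S$, and the next two bounds follow.

Let $(N)_l=N(N-1)\cdots(N-l+1)$. For distinct indices in $S$, the conditional moments are
$$E\tilde u_i^2\tilde u_j^2=\frac{U^2-U_4}{(N)_2},\qquad E\tilde u_i^2\tilde u_j\tilde u_k=\frac{2U_4-U^2}{(N)_3},\qquad E\tilde u_i\tilde u_j\tilde u_k\tilde u_l=\frac{3U^2-6U_4}{(N)_4}.$$
Expand the square in (A.2) and use $|H_{ij}H_{kl}|\le(H_{ij}^2+H_{kl}^2)/2$. The terms with two, three, and four distinct indices contribute at most $2$, $4$, and $3$ times $\bar\sigma^4U^2\|H\|_F^2/(N)_2$. This gives (A.2).

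For (A.3) we use the inequality of Carlen, Lieb, and Loss (2006): for a uniform permutation $\pi$ and nonnegative functions $\varphi_l$,
$$E\prod_l\varphi_l(\pi(l))\le\prod_l\{E\varphi_l(\pi(l))^2\}^{1/2}.$$
List the centered values in a fixed order as $\tilde u_{(l)}$. Then $f^\top\zeta$ has the conditional law of $\sum_l\tilde u_{(l)}f_{\pi(l)}\sigma_{\pi(l)}$, where $\pi$ is a uniform bijection onto $S$. Apply the inequality to the exponential of this sum, and then Hoeffding's lemma to each factor. The linear terms cancel because $\sum_l\tilde u_{(l)}=0$. Thus
$$E\{\exp(xf^\top\zeta)\mid\mathcal G\}\le\exp(x^2\|f\|_\infty^2\bar\sigma^2U),\qquad x\in\mathbb R.$$
Since $\bar\sigma^2U\le ns_S^2$ and $|f^\top(\epsilon'-\zeta)|\le\sqrt n\|f\|_\infty q_S$, the maximal inequality gives (A.3). ∎

For $v\in\mathbb R^M$, define the linear maps
$$\delta(v)=b(v)+P(v)\epsilon,\qquad \Delta(v)=\epsilon^\top b(v)+\epsilon^\top P(v)^\circ\epsilon .$$
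On $\mathcal H_n$ we have $\delta(w)=\hat\mu(w)-\mu$.

**Lemma A.2.** There is $\Xi\ge0$ with $E(\Xi^2\mid\mathcal F)\le C\psi_1$ such that, for all $v$ with $\|v\|_1\le2$,
$$\big|\|\delta(v)\|-\bar R_n(v)^{1/2}\big|\le12\Xi,\qquad |\Delta(v)|\le6\Xi\|\delta(v)\|+72\Xi^2 .$$

*Proof.* Let $\Pi_S$ project onto the span of $\{b_m,P_m\epsilon'':1\le m\le M\}$. It is $\mathcal G$-measurable and has rank at most $2M$. Put $P_0=I$, $T_m=\Pi_SP_m$, and
$$\Xi^2=E_S\max_{0\le m\le M}\|T_m\epsilon'\|^2 .$$
We have
$$\max_m\|T_m\epsilon'\|^2\le2\lambda^2q_S^2+2\sum_j\zeta_j^2\max_m\|T_me_j\|^2+2\Big[\sum_{m=0}^M\{\zeta^\top(T_m^\top T_m)^\circ\zeta\}^2\Big]^{1/2}.$$
Here $\sum_j\max_m\|T_me_j\|^2\le\gamma+2M$ and $\|T_m^\top T_m\|_F^2\le2M\lambda^4$. By Lemma A.1 and Jensen's inequality, the mean given $\mathcal G$ is at most $2\lambda^2q_S^2+2s_S^2(\gamma+2M+6\lambda^2M)$. Hence $E(\Xi^2\mid\mathcal F)\le C\psi_1$.

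The rest of the argument holds for each realization of the data. Put $N_1=\|P(v)\epsilon\|$ and $N_2^2=\sum_j\epsilon_j^2\|P(v)e_j\|^2$. Both $b(v)$ and $P(v)\epsilon''$ lie in the range of $\Pi_S$. So (A.1) and the Cauchy–Schwarz inequality give, for $0\le m\le M$,
$$|\langle P_m\epsilon,b(v)\rangle|\le2\Xi\|b(v)\|,\qquad |\epsilon^\top\{P_m^\top P(v)\}^\circ\epsilon|\le2\Xi(N_1+N_2). \tag{A.4}$$
Multiply by $|v_m|$ and sum over $m\ge1$. This yields
$$\big|\|\delta(v)\|^2-\|b(v)\|^2-N_1^2\big|\le8\Xi\|b(v)\|,\qquad |N_1^2-N_2^2|\le4\Xi(N_1+N_2).$$
Therefore $\|\delta(v)\|$ is within $8\Xi$ of $(\|b(v)\|^2+N_1^2)^{1/2}$, and $|N_1-N_2|\le4\Xi$. The first assertion follows.

In particular, each of $\|b(v)\|$, $N_1$, and $N_2$ is at most $\|\delta(v)\|+12\Xi$. The second assertion now follows from (A.4) with $m=0$. ∎

**Lemma A.3.** The variable $W=\max_m|\Delta(w_m^0)|+\max_m\|P_m\epsilon\|^2+d\|\epsilon\|^2/n$, with maxima over $1\le m\le M$, satisfies $E(W\mid\mathcal F)\le C\psi_2$.

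*Proof.* All expectations are conditional on $\mathcal F$. We have $E\|\epsilon\|^2\le ns^2$. By (A.1) and (A.3),
$$E\max_m|\epsilon^\top b_m|\le C(s+q)B\sqrt{n\log(2M)}.$$
Let $H_m$ be $P_m$ or $P_m^\top P_m$. In both cases its entries are bounded by $d/n$. By (A.1), and (A.3) with $f_m=H_m\epsilon''$,
$$E\max_m|\epsilon^\top H_m^\circ\epsilon|\le C\sqrt{n\log(2M)}\;E\{(s_S+q_S)\max_m\|H_m\epsilon''\|_\infty\}.$$
Now apply (A.3), with the complement of $S$ in place of $S$, to the $nM$ rows of the $H_m$. This gives
$$E\max_m\|H_m\epsilon''\|_\infty^2\le C(s+q)^2d^2\log(2nM)/n.$$
By the Cauchy–Schwarz inequality, $E\max_m|\epsilon^\top H_m^\circ\epsilon|\le C(s+q)^2d\log(2nM)$. Finally, $\|P_m\epsilon\|^2\le d\|\epsilon\|^2/n+\epsilon^\top(P_m^\top P_m)^\circ\epsilon$. ∎

### A.2 Proof of Theorem 1

Expanding (2) gives
$$\hat C_n(w)=\|\epsilon\|^2+L_n(w)-2\Delta(w)+2\sum_iP(w)_{ii}\{(y_i-\check\mu_i)^2-\epsilon_i^2\}.$$
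The last sum is at most $\chi$ in absolute value. Let $w^*$ minimize $L_n$, and put $v=\check w-w^*$ and $D=L_n(\check w)-\ell_n$. Then
$$D\le2\Delta(v)+4\chi. \tag{A.5}$$

The fit $\hat\mu(w^*)$ is the projection of $\mu$ onto a convex set containing $\hat\mu(\check w)$, so $\|\delta(v)\|^2\le D$. Lemma A.2 gives $D\le12\Xi\sqrt D+144\Xi^2+4\chi$, and hence $D\le432\Xi^2+8\chi$. The same lemma bounds the left side of (3) by $144\Xi^2$.

Alternatively, (A.5) gives $D\le4W+4\chi$. Both $L_n(w)^{1/2}$ and $\bar R_n(w)^{1/2}$ are within $W^{1/2}$ of $\|b(w)\|$, so the left side of (3) is at most $4W$.

Use the first pair of bounds on $\{\psi_1\le\psi_2\}$ and the second pair otherwise. Markov's inequality, applied given $\mathcal F$, completes the proof. ∎

### A.3 Proof of Proposition 1

*Step 1: Bins.* Fix a small $\theta>0$ and divide $[0,1]$ into bins of length $\Lambda=1/\lceil\tilde r^{1/2}/(\theta h)\rceil$. We identify a bin $J$ with $\{i:t_i\in J\}$, and a subscript $J$ selects those rows. Let $J^+$ be the union of the at most $Ch/\Lambda$ bins within distance $\max_mh_m$ of $J$. The constants below do not depend on $\theta$, once it is small enough.

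We use the following form of the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). Take a sum of independent positive semidefinite $p\times p$ matrices of norm at most $\rho$, whose expectation has its eigenvalues in $[\nu_1,\nu_2]$. Then the sum has its eigenvalues in $[\nu_1/2,2\nu_2]$, except with probability at most $2p\exp\{-\nu_1/(8\rho)\}$.

By (D.2), (D.3), and a union bound, with probability tending to one,
$$|J|\le Cn\Lambda,\qquad cn\Lambda I\preceq\sum_{i\in J}\omega_{(m)i}\omega_{(m)i}^\top\preceq Cn\Lambda I\qquad\text{for all }J,m. \tag{A.6}$$
We work on this event and suppress $m$ in Steps 2–4.

*Step 2: The local Gram matrix.* The functions $K(\tau)\tau^l$, $l=0,1,2$, are bounded and Lipschitz. By (A.6),
$$\|\Gamma(t)\|\le C,\qquad \|\Gamma(t)-\Gamma(t')\|\le C|t-t'|/h.$$
Choose $c_0\in(0,1)$ with $K\ge K(0)/2$ on $[-c_0,c_0]$. At least $ch/\Lambda$ consecutive bins lie inside $[t-c_0h_m,t+c_0h_m]$. Their rescaled centers $\tau_J$ are equally spaced over an interval of length at least $c_0/2$. For each such bin and any vectors $a,a'$,
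$$\sum_{j\in J}\{z_j^\top(a+\tau_ja')\}^2\ge n\Lambda\{c\|a+\tau_Ja'\|^2-C\theta^2\|a'\|^2\},$$
because $|\tau_j-\tau_J|\,\|z_j\|\le C\theta$. The average of $\|a+\tau_Ja'\|^2$ over these bins is at least $c(\|a\|^2+\|a'\|^2)$. For small $\theta$, it follows that $\Gamma(t)\succeq cI$ on $[0,1]$.

*Step 3: The smoother.* Define
$$\varrho_J(f)=\frac1{nh}\sup_{|\phi_j|\le1}\Big\|\sum_{j\in J^+}\phi_jf_jz_j\Big\|.$$
By (A.6) and (D.2),
$$\varrho_J(f)\le\frac{C\|f_{J^+}\|}{\sqrt{nh}},\qquad \varrho_J(e_j)\le\frac{C\sqrt{\tilde r}}{nh}1\{j\in J^+\}. \tag{A.7}$$
By Step 2, on the bin $J$ the function $g_f$ is bounded by $C\varrho_J(f)$ and has Lipschitz constant $C\varrho_J(f)/h$. Hence, for $i,i'\in J$,
$$|(Af)_{i'}-z_{i'}^\top g_f(t_i)|\le C\theta\varrho_J(f),\qquad |(Af)_i|\le C\sqrt{\tilde r}\,\varrho_J(f). \tag{A.8}$$
The first bound and (A.6) give $\|(Af)_J\|\le C\sqrt{n\Lambda}\,\varrho_J(f)$. Each index lies in at most $Ch/\Lambda$ of the sets $J^+$. Together with (A.7), these facts yield
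$$\|A\|\le C,\qquad |A_{ij}|\le\frac{C\tilde r}{nh},\qquad \|Ae_j\|^2\le\frac{C\tilde r}{nh}. \tag{A.9}$$
For $j\in J$, the vector $Ae_j$ is supported on $J^+$.

*Step 4: The linear part.* For a unit vector $a$, (A.6) and (A.7) give $\varrho_J(Xa)\le C$. By (A.8), the rows of $AX$ have norm at most $C\sqrt{\tilde r}$. Also by (A.8), $\tilde X_Ja$ is within $C\theta\sqrt{n\Lambda}$ of a vector $(x_j^\top a-z_j^\top g)_{j\in J}$ with $\|g\|\le C$. For small $\theta$, (A.6) then gives
$$c\sqrt{n\Lambda}\le\|\tilde X_Ja\|\le C\sqrt{n\Lambda}. \tag{A.10}$$
So $\Sigma=\tilde X^\top\tilde X$ has its eigenvalues in $[cn,Cn]$.

Put $\check x_j=\tilde X^\top(I-A)e_j$. Since $\|\tilde X^\top Ae_j\|\le C\sqrt{nh}\,\|Ae_j\|\le C\sqrt{\tilde r}$, we obtain
$$Pe_j=Ae_j+\tilde X\Sigma^{-1}\check x_j,\qquad \|\check x_j-x_j\|\le C\sqrt{\tilde r}. \tag{A.11}$$
Thus $\check x_j$ and the rows of $\tilde X$ have squared norm at most $C(\tilde k+\tilde r)$. With (1) and (A.9), this proves $\lambda\le C$ and $d\le Cd_n$.

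The bound on $B$ follows from $\varrho_J(\mu)\le C\|\mu\|_\infty$, (A.8), and
$$|e_i^\top\hat P(I-A)\mu|\le C\|\hat Pe_i\|\,\|\mu\|\le C(\tilde k+\tilde r)^{1/2}\|\mu\|_\infty .$$

*Step 5: The bound on $\gamma$.* Let $\Pi$ have rank at most $2M$. For $j\in J$, we have $\|\Pi A_me_j\|^2\le\|A_me_j\|^2\sum_{i\in J^+}\Pi_{ii}$. Each $i$ occurs in this sum for at most $Cnh$ indices $j$, so $\sum_j\max_m\|\Pi A_me_j\|^2\le C\tilde rM$.

Express $\Pi\tilde X_m\Sigma_m^{-1}$, which has norm at most $C/\sqrt n$, in an orthonormal basis of the range of $\Pi$. Then (A.11) gives
$$\gamma\le C\tilde rM+\frac Cn\sup_H\Phi(H)^2,\qquad \Phi(H)^2=\sum_j\max_m\|H_mx_{(m)j}\|^2,$$
where $H=(H_m)$ ranges over tuples of $2M\times k_m$ matrices with $\max_m\|H_m\|\le1$. By (D.2), $\Phi(H)^2\le Cn\tilde k$.

As $\Phi$ is a seminorm, its supremum is at most twice its maximum over a $1/2$-net, which can be chosen with at most $5^{2M^2\tilde k}$ elements. For fixed $H$, Condition (D.4) and a $1/2$-net of the unit ball of $\mathbb R^{2M}$ give
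$$E\exp\{c\max_m\|H_mx_{(m)j}\|^2\}\le2M5^{2M}.$$
By independence over $j$, Markov's inequality, and a union bound, $\sup_H\Phi(H)^2\le C(nM+M^2\tilde k)$ with probability at least $1-e^{-n}$. Therefore
$$\gamma\le C\{\tilde rM+\tilde k\min(1,M^2/n)\}\le CM(\tilde r+\tilde k/\sqrt n).\qquad∎$$

### A.4 Proofs of Theorem 2 and the Corollaries

Since $\|\epsilon\|^2=O_p(ns^2)$, a pilot with $\|\check\mu-\mu\|^2=n\check\eta^2$ has
$$\chi=O_p\{d_n\check\eta(s+\check\eta)\}. \tag{A.12}$$

*Theorem 2.* By (3), $\ell_n/\bar\xi_n\to1$ in probability. Part (i) follows from (4) and (A.12).

In (ii), $\lambda\le C$ gives $\eta=O_p(s)$, so (4) yields $L_n(\tilde w)=O_p(\bar\xi_n+s^2d_n)$. For the pilot $\hat\mu(\tilde w)$, (A.12) becomes
$$\chi=O_p\Big\{\frac{d_n}{n}\bar\xi_n+\frac{s^2d_n^2}{n}+\Big(\bar\xi_n\frac{s^2d_n^2}{n}\Big)^{1/2}+\frac{s^2d_n^{3/2}}{\sqrt n}\Big\}.$$
Condition (D.3) implies $d_n=o(n)$, and hence $d_n^2/n=o(d_n^{3/2}n^{-1/2})$. So $\chi=o_p(\bar\xi_n)$, and (4) applies again. ∎

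*Corollary 1.* Apply (3) to the list consisting of candidate $M^*$ alone. Since $\gamma\le d$, this gives
$$n\eta^2=O_p(\|b_{M^*}\|^2+s^2d_n+q^2). \tag{A.13}$$
Thus $\chi=O_p(s^2d_n^{3/2}n^{-1/2})=O_p(s^2)$. Proposition 1 gives $\psi_1=O_p(s^2M)$, and (4) concludes the proof. ∎

*Corollary 2.* We have $\xi_n\le\min_w\|b(w)\|^2+s^2d\le\bar\xi_n+O_p(d_n)$. Either alternative therefore gives $\xi_n=O_p(\bar\xi_n)$ and $\psi+d_n=o_p(\bar\xi_n)$. As $\eta=O_p(1)$, Theorem 2(i) applies. ∎

### A.5 Proof of Theorem 3

We first show that
$$s^2/h=O_p(\bar\xi_n). \tag{A.14}$$
Call $i$ *good* if all components of $z_{(0)i}$ have absolute value at least $a$. The probability $p_a$ that $i$ is not good tends to zero as $a\downarrow0$. By (D.5), we may include $z_{(0)i}$ among the vectors for which (A.6) holds.

Take a good $i$ in a bin $J$, and any $w\in\mathcal H_n$. Since $\Gamma_m\preceq CI$, we have $(A_m)_{ii}\ge ca^2/(nh)$. Let $g=\sum_mw_mg_{m,e_i}(t_i)$, padding each vector with zeros to the dimension of $z_{(0)i}$. Then $z_{(0)i}^\top g=\sum_mw_m(A_m)_{ii}$, so $\|g\|\ge ca^2/(nh)$. By (A.6)–(A.8), (A.10), and (A.11),
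$$\|\{P(w)e_i\}_J\|\ge\frac{\sqrt{n\Lambda}}{nh}\big\{ca^2-C\theta-Ch(\tilde k+1)^{1/2}\big\}.$$
Choose $\theta$ small in terms of $a$, and recall that $\tilde kh^2\to0$. With probability tending to one, $\|P(w)e_i\|^2\ge c_a/(nh)$ for all good $i$ and all $w\in\mathcal H_n$. On this event,
$$\bar\xi_n\ge\frac{c_a}{nh}\sum_{i\text{ good}}\epsilon_i^2 .$$

Under (D.1)(b), apply Markov's inequality given $u$. The good indices carry at least half of $\sum_iu_i^2$ with probability at least $1-2p_a$.

Under (D.1)(a) with $p_a<1/2$, Chebyshev's inequality gives $\sum_{i\text{ good}}|\epsilon_i|\ge cn$ with probability tending to one. The Cauchy–Schwarz inequality then gives $\sum_{i\text{ good}}\epsilon_i^2\ge cn$.

In both cases $\liminf_n\Pr(\bar\xi_n\ge c_as^2/h)\ge1-2p_a$, which proves (A.14).

By (D.6), $\tilde k=o(\sqrt n)$ and $d_n=o(h^{-2})$. Proposition 1 now gives
$$\psi=O_p(s^2M+q^2)=o_p(s^2/h),\qquad d_n^{3/2}n^{-1/2}=o(1/h).$$
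Part (ii) follows from Theorem 2(ii). In part (i), (A.13) gives $n\eta^2=O_p(s^2d_n)$, so Theorem 2(i) applies. ∎

For Remark 4, let $f_i=z_{(m)i}^\top\alpha_{(m)}(t_i)$ be the varying part of a correct candidate. Then $b_m=-(I-\hat P_m)(I-A_m)f$. The smoother $A_m$ reproduces coefficient functions that are linear in $t$, and its absolute row sums are bounded by (A.6) and (A.9). Taylor's theorem gives $\|b_m\|^2\le Cnh^4=O(1/h)$.

### A.6 Proof of Theorem 4

Unsubscripted matrices refer to the full model. We work on the event (A.6), conditionally on the design.

(i) Put $f_m=\tilde X\Sigma^{-1}\iota_m/(\Sigma^{-1})_{mm}^{1/2}$, where $\iota_m$ is the $m$th unit vector of $\mathbb R^k$. The vector $f_m$ has norm one and is orthogonal to every column of $\tilde X$ except the $m$th. Omitting covariate $m$ therefore gives $P_m=P-f_mf_m^\top(I-A)$. Because $\Sigma$ has a bounded condition number, $F=(f_1,\dots,f_k)$ satisfies $\|F\|^2\le C_0$ for a constant $C_0$.

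With $a_m=f_m^\top(I-A)Y$, we have
$$\hat\mu(w)=PY-\phi(w),\qquad \phi(w)=\sum_{m\le k}w_ma_mf_m .$$
Since $a_m=\{k(\Sigma^{-1})_{mm}\}^{-1/2}+f_m^\top(I-A)\epsilon$, we have $\min_ma_m\ge c\sqrt{n/k}$ with probability tending to one. Also $P\mu=\mu$, so $L_n(w)=\|P\epsilon-\phi(w)\|^2$. By Chebyshev's inequality, $\|P\epsilon\|^2\le C_ak$ with probability tending to one.

The residual $Y-PY$ is orthogonal to $\phi(w)$. Hence (2) exceeds its value at the full model by
$$\|\phi(w)\|^2-2\sum_{m\le k}w_mf_m^\top(I-A)\hat\Omega f_m .$$
Every minimizer thus has $\|\phi(w)\|^2\le C\|\hat\Omega\|$. The first residual vector is $(I-P)\epsilon$, whose squared entries are uniformly $O_p(\log n)$. So $\|\phi(\tilde w)\|^2=O_p(\log n)$. The second residual vector is $(I-P)\epsilon+\phi(\tilde w)$, and the same bound follows for $\tilde w_2$. Both losses therefore equal $\|P\epsilon\|^2+o_p(k)$.

Now let $g=F^\top P\epsilon=F^\top\epsilon$, which has standard normal components, and let $g^+$ be its positive part. The weights $w_m=g_m^+/(C_0a_m)$, $m\le k$, have sum $O_p(k^{3/2}n^{-1/2})=o_p(1)$. Give the remaining weight to the full model. Then, with probability tending to one,
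$$\ell_n\le\|P\epsilon-Fg^+/C_0\|^2\le\|P\epsilon\|^2-\|g^+\|^2/C_0 .$$
The variable $\|g^+\|^2$ has mean $k/2$, and its variance is at most $2C_0k$ by the Gaussian Poincaré inequality. So both excess losses are at least $k/(4C_0)$ with probability tending to one, while $\ell_n\le C_ak$.

(ii) Let $\epsilon_i=(g_i+\sqrt{Qn}\,\varsigma_i)/\sqrt2$, where $Q\ge1$ is a constant and $g_i$ is standard normal. The independent variable $\varsigma_i$ equals $\pm1$ with probability $1/(2Qn)$ each, and is zero otherwise. Then $E\epsilon_i^2=1$ and $E|\epsilon_i|\ge E|g_i|/\sqrt2$, so Theorem 3(i) applies to $\tilde w$.

Put $H=\hat P(I-A)$, and let $w$ denote the weight of the full model. Up to a term free of $w$, the criterion with the true covariance matrix is
$$(1-w)^2\|H\epsilon\|^2+2w\operatorname{tr}H,\qquad\text{where }|\operatorname{tr}H|\le Ck .$$
By (A.11), $\|He_j\|^2=\check x_j^\top\Sigma^{-1}\check x_j\ge ck/n$ for all $j$ and large $n$. Also $\|Hg\|^2\le Ck$ with probability tending to one.

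Exactly one $\varsigma_i$ is nonzero with probability tending to $Q^{-1}e^{-1/Q}$. When both events occur, $\|H\epsilon\|\ge(c\sqrt Q-C)\sqrt k$. For large $Q$ this implies $\|H\epsilon\|^2\ge\max(k,2|\operatorname{tr}H|)$, so the full model receives weight at least $1/2$. Then
$$L_n(\hat w)^{1/2}\ge\sqrt k/2-\|A\epsilon\|,\qquad\text{whereas}\qquad \ell_n\le\|A\epsilon\|^2=O_p(1/h).$$
Since $kh\ge n^{1/20}$, the claim follows. ∎

## References

Andrews, D. W. K. (1991), "Asymptotic Optimality of Generalized $C_L$, Cross-Validation, and Generalized Cross-Validation in Regression with Heteroskedastic Errors," *Journal of Econometrics*, 47, 359–377.

Bellec, P. C. (2018), "Optimal Bounds for Aggregation of Affine Estimators," *Annals of Statistics*, 46, 30–59.

Carlen, E., Lieb, E. H., and Loss, M. (2006), "An Inequality of Hadamard Type for Permanents," *Methods and Applications of Analysis*, 13, 1–18.

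Fan, J., and Huang, T. (2005), "Profile Likelihood Inferences on Semiparametric Varying-Coefficient Partially Linear Models," *Bernoulli*, 11, 1031–1057.

Hansen, B. E. (2007), "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Li, Q., Huang, C. J., Li, D., and Fu, T. T. (2002), "Semiparametric Smooth Coefficient Models," *Journal of Business & Economic Statistics*, 20, 412–422.

Liu, Q., and Okui, R. (2013), "Heteroskedasticity-Robust $C_p$ Model Averaging," *Econometrics Journal*, 16, 463–472.

Peng, J. (2025), "Mallows-Type Model Averaging: Non-Asymptotic Analysis and All-Subset Combination," arXiv:2505.02637.

Peng, J. (2026), "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

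Wan, A. T. K., Zhang, X., and Zou, G. (2010), "Least Squares Model Averaging by Mallows Criterion," *Journal of Econometrics*, 156, 277–283.

Zhang, X. (2021), "A New Study on Asymptotic Optimality of Least Squares Model Averaging," *Econometric Theory*, 37, 388–407.

Zhang, X., Wan, A. T. K., and Zou, G. (2013), "Model Averaging by Jackknife Criterion in Models with Dependent Data," *Journal of Econometrics*, 174, 82–94.

Zhang, Z., Ding, P., Zhou, W., and Wang, H. (2024), "With Random Regressors, Least Squares Inference Is Robust to Correlated Errors with Unknown Correlation Structure," arXiv:2410.05567.

Zhu, R., Wan, A. T. K., Zhang, X., and Zou, G. (2019), "A Mallows-Type Model Averaging Estimator for the Varying-Coefficient Partially Linear Model," *Journal of the American Statistical Association*, 114, 882–892.

Zhuang, Y., Lv, J., and Li, T. (2026), "Spatially Varying Coefficient Mallows Model Averaging," arXiv:2603.13930.
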